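# Stability of Higher-Order Adjacent Derivatives in Almost Every Direction in Parametrized Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the weak perturbation map of a vector optimization problem with parameters in a separable Banach space, finitely many objectives, and an arbitrary feasible set map. Let $m\ge2$. At every base point and for almost every last parameter direction, we prove that the $m$th-order adjacent derivative of $S$ has the form $x\mapsto Q+Ax$, with $Q$ compact and $A$ bounded and linear, provided that the contingent derivative is bounded at one point where the adjacent derivative is nonempty. No Lipschitz, domination, or minicompleteness assumption is needed. Second-order examples show that the exceptional null set cannot be omitted and that boundedness of the adjacent derivative is not enough. They also disprove two semicontinuity theorems of Sun and Li as stated. Further results treat unbounded derivatives for Lipschitz problems and for semialgebraic problems.

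## 1. Introduction

The derivatives of a perturbation map describe how the optimal values of a parametrized problem respond to a change of the parameter. In vector optimization these derivatives are set-valued maps. One may ask for formulas for them, which is a question of sensitivity, or for their continuity, which is a question of stability.

Formulas for contingent derivatives of perturbation maps go back to Tanino [1], Shi [2], and Kuk et al. [3]. In [4], Wang and Li treated second-order contingent derivatives, and in [5], Tung treated higher-order adjacent derivatives. More recently, Bao and Cao [6] obtained second-order formulas for marginal and solution maps under metric regularity, uniform Henig efficiency, and error bound conditions.

Concerning stability, Li [7] studied the continuity of the contingent derivative of the marginal map, and Wang and Li [8] considered the second-order contingent derivative of the proper perturbation map. The work closest to ours is that of Sun and Li [9], on the $m$th-order adjacent derivative $D^{b(m)}S$ of the weak perturbation map $S=\operatorname{WMin}_KF$. They assume that $F$ is Lipschitz, that $F$ is minicomplete with respect to a closed convex cone $\widetilde K\subseteq\operatorname{int}K\cup\{0\}$, and that a weak domination property holds. Their Theorem 4.7 asserts that $D^{b(m)}S$ is upper semicontinuous at $\hat x$ if $D^{b(m)}F$ has a compact value there. Their Theorem 4.9 asserts lower semicontinuity if $D^{b(m)}F$ is uniformly compact near $\hat x$.

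We show that both assertions can fail, and that a much stronger conclusion holds in almost every direction without any of the three structural assumptions. Let $F$ be arbitrary, and fix the parameter $\bar x$ and the directions $u_1,\dots,u_{m-2}$. Our main result, Theorem 4.1, states that for almost every $u_{m-1}$ and for all $\bar y,v_1,\dots,v_{m-1}$,
$$D^{b(m)}S(x)=D^{b(m)}S(0)+Ax\quad\text{for all }x, \tag{1.1}$$
with $A$ bounded and linear, as soon as the contingent derivative $D^{(m)}S$ is bounded at one point of the domain of $D^{b(m)}S$. Thus $D^{b(m)}S$ is globally Lipschitz, upper semicontinuous, and lower semicontinuous.

This theorem has two restrictions that are absent from [9]: it excludes a null set, and its boundedness condition concerns the contingent derivative. Examples 4.3 and 4.4 show, for $m=2$, that neither can be dropped, even under all the assumptions of [9].

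Three further theorems need no boundedness. For Lipschitz $F$, the derivative is empty or a linearly translated hyperplane in almost every direction along the frontier (Theorem 4.6). For semialgebraic data and any base point, (1.1) holds for generic $u_1$ and all remaining directions (Theorem 4.7). Finally, Lipschitz continuity holds in every direction for which the two derivatives of $F$ agree, if $F$ is Lipschitz and $\widetilde K$-minicomplete (Theorem 4.8).

Our method borrows two ideas. The decomposition of a set with restricted contingents into countably many Lipschitz graphs is classical (see [10, Chapter IX]). The use of porosity to compare directional derivatives comes from Preiss and Zajíček [11]; see also [12]. In those works, as in the generic results for tame maps of Daniilidis and Pang [13], the base point is generic. Here it is arbitrary, and the direction varies. Gfrerer et al. [14] proved a related invariance of second-order tangent sets under the directional Clarke tangent cone, but that cone need not project onto the parameter space. We know of no earlier result of the form (1.1) for arbitrary maps.

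Section 2 collects definitions. Section 3 proves invariance properties of higher-order adjacent sets. Section 4 contains the stability theorems and the examples.

## 2. Preliminaries

Throughout, $U$, $X$, and $Z$ are separable real Banach spaces, $Y$ and $V$ are nonzero finite dimensional normed spaces, and $m\ge2$ is an integer. Products carry the maximum norm, and $B_Y$ is the closed unit ball of $Y$. The cone $K\subseteq Y$ is pointed, closed, and convex, with nonempty interior. The symbol $\widetilde K$ denotes a closed convex cone contained in $\operatorname{int}K\cup\{0\}$.

**Definition 2.1** (see [9]). For $H\subseteq Y$, put
$$\operatorname{WMin}_KH=\{y\in H: H\cap(y-\operatorname{int}K)=\emptyset\}.$$
The set $H$ has the *weak domination property* if $H\subseteq\operatorname{WMin}_KH+(\operatorname{int}K\cup\{0\})$.

**Definition 2.2** (see [15]). A map $G:U\rightrightarrows Y$ is *Lipschitz* on a set, with constant $M$, if $G(x)\subseteq G(x')+M\|x-x'\|B_Y$ for all $x,x'$ in that set. It is *l.s.c.* at $\hat x$ if $d(y,G(x))\to0$ as $x\to\hat x$, for each $y\in G(\hat x)$. It is *u.s.c.* at $\hat x$ if every open set containing $G(\hat x)$ contains $G(x)$ for all $x$ near $\hat x$.

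**Definition 2.3.** Let $A:U\to Y$ be bounded and linear. We call $G$ *rigid with slope $A$* if $G(x)=G(0)+Ax$ for all $x\in U$.

Equivalently, $\operatorname{Graph}(G)$ is invariant under translation by the elements of $\operatorname{Graph}(A)$. A rigid map is Lipschitz and l.s.c. on $U$. It is also u.s.c. on $U$ if one of its values is compact.

A subset of $X$ is called *null* if it lies in an Aronszajn null set (see [16, Chapter 6]). Null sets have empty interior and are stable under countable unions. In finite dimensions they are the Lebesgue null sets.

**Lemma 2.4.** (i) *A Lipschitz map from $X$ into a finite dimensional space is Gâteaux differentiable outside a null set.*

(ii) *For every $E\subseteq X$ there is a null set $N(E)$ such that $d(a+t\xi,E)=o(t)$ as $t\downarrow0$, for all $a\in E\setminus N(E)$ and $\xi\in X$.*

*Proof.* Part (i) is the Rademacher–Aronszajn theorem [16, Theorem 6.42]. For (ii), we may assume $E\neq\emptyset$ and apply (i) to $d(\cdot,E)$. This function is minimal at each point of $E$, so its derivative vanishes there whenever it exists. □

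## 3. Invariance of Higher-Order Adjacent Sets

An element $J=(w_0,\dots,w_{m-1})$ of $Z^m$ is called a *jet*. For $C\subseteq Z$, $z\in Z$, and $h>0$, put
$$\gamma_J(h)=\sum_{i=0}^{m-1}h^iw_i,\qquad \rho_h(J,z)=h^{-m}\,d\big(\gamma_J(h)+h^mz,\,C\big). \tag{3.1}$$
If $C\ne\emptyset$, then $\rho_h(J,\cdot)$ is 1-Lipschitz.

**Definition 3.1** (see [15]). The *$m$th-order adjacent set* and *contingent set* of $C$ at $J$ are the closed sets
$$T^{b(m)}_C(J)=\{z:\limsup_{h\downarrow0}\rho_h(J,z)=0\},\qquad T^{(m)}_C(J)=\{z:\liminf_{h\downarrow0}\rho_h(J,z)=0\}.$$
For $G:U\rightrightarrows Y$ and
$$J=\big((\bar x,\bar y),(u_1,v_1),\dots,(u_{m-1},v_{m-1})\big), \tag{3.2}$$
the *adjacent derivative* $D^{b(m)}G(J)$ and the *contingent derivative* $D^{(m)}G(J)$ are the maps whose graphs are these two sets for $C=\operatorname{Graph}(G)$.

A small change of the jet has the same effect in (3.1) as a translation of $z$. To use this, let $E\subseteq X$, let $J:E\to Z^m$ be any map, and let $\mu$ be a positive integer. A bounded linear map $\Lambda:X\to Z$ is called a *$\mu$-velocity* of $J$ at $a\in E$ if
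$$\gamma_{J(a_h)}(h)=\gamma_{J(a)}(h)+h^m\Lambda\xi+o(h^m) \tag{3.3}$$
whenever $\xi\in X$, $a_h\in E$, and $a_h=a+h^\mu\xi+o(h^\mu)$ as $h\downarrow0$.

**Proposition 3.2.** *Given $E$, $J$, $\mu$, and any $C\subseteq Z$, there is a null set $N\subseteq X$ with the following property. If $a\in E\setminus N$ and $\Lambda$ is a $\mu$-velocity of $J$ at $a$, then $T_C^{b(m)}(J(a))$ and $T_C^{(m)}(J(a))$ are invariant under translation by $\Lambda X$.*

*Proof.* We may assume $C\ne\emptyset$. Let $\overline\rho(a,z)$ and $\underline\rho(a,z)$ be the upper and lower limits of $\rho_h(J(a),z)$ as $h\downarrow0$. As a function of $z$, each is either 1-Lipschitz or identically $+\infty$.

Fix a countable dense set $Z_0\subseteq Z$. For $z\in Z_0$, $q\in\mathbb Q$, and $k\in\mathbb N$, define
$$\begin{aligned}E^+_{z,q,k}&=\{a\in E:\rho_h(J(a),z)\le q\ \text{ for all }0<h\le1/k\},\\ E^-_{z,q,k}&=\{a\in E:\rho_h(J(a),z)\ge q\ \text{ for all }0<h\le1/k\}.\end{aligned}$$
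Let $N$ be the union of the null sets $N(E^\pm_{z,q,k})$ of Lemma 2.4.

Take $a\in E\setminus N$, a $\mu$-velocity $\Lambda$ at $a$, and $\xi\in X$, $z\in Z_0$. If $q>\overline\rho(a,z)$ is rational, then $a\in E^+_{z,q,k}$ for some $k$. By Lemma 2.4(ii), there are points $a_h=a+h^\mu\xi+o(h^\mu)$ in this same set. By (3.3),
$$\rho_h(J(a),z+\Lambda\xi)=\rho_h(J(a_h),z)+o(1)\le q+o(1).$$
The same argument applies to $E^-_{z,q,k}$ when $q<\underline\rho(a,z)$, with the inequality reversed. Hence
$$\overline\rho(a,z+\Lambda\xi)\le\overline\rho(a,z),\qquad \underline\rho(a,z+\Lambda\xi)\ge\underline\rho(a,z).$$
These inequalities extend to all $z\in Z$ by density. Replacing $(z,\xi)$ by $(z+\Lambda\xi,-\xi)$ shows that both are equalities. The zero sets of $\overline\rho(a,\cdot)$ and $\underline\rho(a,\cdot)$ are therefore invariant. □

The null set above depends on the family of jets. We now show that countably many families cover all the jets of interest. Let $Z=X\times V$.

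**Definition 3.3.** A jet $J$ is *confined* for $C\subseteq X\times V$ if there are $z\in T^{b(m)}_C(J)$ and $R>0$ such that
$$z+(0,\eta)\notin T_C^{(m)}(J)\quad\text{for all }\eta\in V\text{ with }\|\eta\|=R.$$

For the rest of this section, fix $a_0,\dots,a_{m-2}\in X$. For $a\in X$ and $b=(b_0,\dots,b_{m-1})\in V^m$, write
$$J[a,b]=\big((a_0,b_0),\dots,(a_{m-2},b_{m-2}),(a,b_{m-1})\big).$$

**Proposition 3.4.** *The set of pairs $(a,b)$ for which $J[a,b]$ is confined for $C$ is covered by the graphs of countably many maps $b:E\to V^m$, with $E\subseteq X$, each of which satisfies, for some $L$,*
$$\|b_i(a')-b_i(a)\|\le L\|a'-a\|^{m-i}\qquad(a,a'\in E,\ 0\le i\le m-1). \tag{3.4}$$

*Proof.* Let $J$ be confined, with $z$ and $R$ as in Definition 3.3. There is a rational $\varepsilon>0$ such that $\rho_h(J,z+(0,\eta))\ge4\varepsilon$ for all $\eta$ of norm $R$ and all small $h$. Otherwise, compactness of the sphere would give a point $z+(0,\eta)\in T^{(m)}_C(J)$ with $\|\eta\|=R$.

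Choose $z^0$ in a fixed countable dense subset of $Z$, with $\|z^0-z\|\le\varepsilon/2$. For a sufficiently large integer $k$, we have $1/k<R\le k$ and
$$\rho_h(J,z^0)\le\varepsilon,\qquad\rho_h(J,z^0+(0,\eta))\ge3\varepsilon\qquad(0<h\le1/k,\ \|\eta\|=R). \tag{3.5}$$
There are countably many triples $(z^0,\varepsilon,k)$. It is thus enough to fix one and to cover the set of pairs $(a,b)$ whose jets satisfy (3.5) for some $R\in(1/k,k]$.

For two such pairs $(a,b)$ and $(a',b')$, put
$$\tau=\frac{\|a'-a\|}{\varepsilon},\qquad p(h)=\sum_{i=0}^{m-1}h^{i-m}(b_i'-b_i).$$
Since $X\times V^m$ is separable, we may split the set into countably many pieces of such small diameter that $\tau\le1/(2k)$ and $\|p(1/k)\|\le1/k$ for any two pairs in one piece.

Take two pairs in one piece, with jets $J$ and $J'$, and let $R$ be a radius associated with $J$ in (3.5). We have
$$\gamma_{J'}(h)=\gamma_J(h)+h^m\big((a'-a)/h,\ p(h)\big).$$
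For $h$ in the interval $I=\{h>0:\tau\le h\le1/k\}$, it follows that
$$\rho_h\big(J,z^0+(0,p(h))\big)\le\rho_h(J',z^0)+\|a'-a\|/h\le2\varepsilon.$$
By (3.5), $\|p(h)\|\ne R$ on $I$. Since $\|p(1/k)\|<R$, continuity gives $\|p(h)\|<R\le k$ throughout $I$.

If $a'=a$, then $p$ is bounded on $(0,1/k]$, which forces $b'=b$. So the piece is a graph. If $a'\ne a$, then $[\tau,2\tau]\subseteq I$, and
$$\Big\|\sum_{i=0}^{m-1}t^i\,\tau^{i-m}(b_i'-b_i)\Big\|=t^m\|p(t\tau)\|\le2^mk\qquad(1\le t\le2).$$
Lagrange interpolation at $m$ fixed points of $[1,2]$ bounds each coefficient of this polynomial by $c_mk$, where $c_m$ depends only on $m$. Thus $\|b_i'-b_i\|\le c_mk\,\tau^{m-i}$, which gives (3.4). □

**Proposition 3.5.** *For any $C,C'\subseteq X\times V$ there is a null set $N\subseteq X$ with the following property. If $a\notin N$, $b\in V^m$, and $J=J[a,b]$ is confined for $C$, then there is a bounded linear $A:X\to V$ such that the four sets*
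$$T^{b(m)}_C(J),\quad T^{(m)}_C(J),\quad T^{b(m)}_{C'}(J),\quad T^{(m)}_{C'}(J)$$
*are invariant under translation by $\operatorname{Graph}(A)$.*

*Proof.* It suffices to treat one map $b:E\to V^m$ from Proposition 3.4. By (3.4), $b_{m-1}$ is Lipschitz. Extend it coordinatewise to a Lipschitz map $\beta:X\to V$. Let $a\in E\setminus N(E)$ be a point where $\beta$ has a Gâteaux derivative $A$. By Lemma 2.4, this excludes only a null subset of $E$.

We claim that $\xi\mapsto(\xi,A\xi)$ is a 1-velocity of $a'\mapsto J[a',b(a')]$ at $a$. Let $a_h\in E$ satisfy $a_h=a+h\xi+o(h)$. As $\beta$ is Lipschitz,
$$b_{m-1}(a_h)-b_{m-1}(a)=hA\xi+o(h). \tag{3.6}$$
Now let $i\le m-2$, and fix $n\in\mathbb N$. Lemma 2.4(ii) gives points $a_h^l\in E$ for $0\le l\le n$ with
$$a_h^0=a,\qquad a_h^n=a_h,\qquad a_h^l=a+(l/n)h\xi+o(h).$$
Applying (3.4) to consecutive points and summing, we obtain
$$\limsup_{h\downarrow0}\frac{\|b_i(a_h)-b_i(a)\|}{h^{m-i}}\le nL\Big(\frac{\|\xi\|}{n}\Big)^{m-i}.$$
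Since $m-i\ge2$, letting $n\to\infty$ yields
$$b_i(a_h)-b_i(a)=o(h^{m-i}). \tag{3.7}$$
Equations (3.6) and (3.7) give (3.3), which proves the claim. It remains to apply Proposition 3.2 to $C$ and to $C'$. □

## 4. Continuity of Higher-Order Adjacent Derivatives of the Weak Perturbation Map

Let $F:U\rightrightarrows Y$ be the feasible set map in the objective space. The *weak perturbation map* is
$$S(x)=\operatorname{WMin}_KF(x).$$
As in [9], $F$ is *$\widetilde K$-minicomplete* near $\bar x$ if $F(x)\subseteq S(x)+\widetilde K$ for all $x$ near $\bar x$. For a jet $J$ as in (3.2), we abbreviate $D^{b(m)}S(J)$ and $D^{(m)}S(J)$ to $D^bS$ and $DS$, and similarly for $F$.

**Theorem 4.1.** *Let $F$ be arbitrary, and fix $\bar x,u_1,\dots,u_{m-2}\in U$. There is a null set $N\subseteq U$ such that the following holds for all $u_{m-1}\notin N$ and all $\bar y,v_1,\dots,v_{m-1}\in Y$.*

*Suppose that $DS(\hat x)$ is bounded for some $\hat x\in\operatorname{Dom}(D^bS)$, as is the case when $DF(\hat x)$ is bounded. Then $D^bS$, $DS$, $D^bF$, and $DF$ are rigid with a common slope. In particular, $D^bS$ has nonempty compact values and is Lipschitz, u.s.c., and l.s.c. on the whole of $U$.*

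*Proof.* Let $N$ be given by Proposition 3.5 with $X=U$, $V=Y$, $a_0=\bar x$, $a_i=u_i$, $C=\operatorname{Graph}(S)$, and $C'=\operatorname{Graph}(F)$.

Choose $\hat y\in D^bS(\hat x)$ and $R>\operatorname{diam}DS(\hat x)$. With $z=(\hat x,\hat y)$, Definition 3.3 shows that $J$ is confined for $C$. Hence the four derivatives are rigid with a common slope. The set $D^bS(\hat x)$ is nonempty, closed, and bounded, and the remaining assertions follow from the observations after Definition 2.3. □

For $m=2$, the set $N$ depends only on the problem and on $\bar x$. The proof uses only the inclusion $S\subseteq F$, so it also applies to the maps of minimal and properly minimal points.

**Example 4.2.** Let $U=Y=\mathbb R^2$ be Euclidean, let $K=\mathbb R^2_+$, and put
$$F(x)=g(x)+\|x\|^2B_Y,\qquad g(s,t)=(\sqrt{|st|},0).$$
Then $S(x)=g(x)+\|x\|^2\Sigma$, where $\Sigma=\{y\in-K:\|y\|=1\}$. The map $F$ is not Lipschitz around $0$. Nor is it $\widetilde K$-minicomplete for any $\widetilde K$, since $(\epsilon,-\sqrt{1-\epsilon^2})\notin\Sigma+\widetilde K$ for small $\epsilon>0$.

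Take $m=2$ and $(\bar x,\bar y)=(0,0)$. For $u_1$ off the coordinate axes and $v_1=g(u_1)$, we have
$$D^bS(x)=DS(x)=\|u_1\|^2\Sigma+g'(u_1)x,$$
which is the form given by Theorem 4.1.

The next two examples show that both restrictions in Theorem 4.1 are needed. They share the following setting. Let $m=2$, $U=Y=\mathbb R^2$, $K=\mathbb R^2_+$, and $\omega=(1,-1)$. Given $\Phi:\mathbb R^2\rightrightarrows\mathbb R$ that is Lipschitz around $0$, with $0\in\Phi(0)$, put
$$F(x)=\Phi(x)\,\omega,\qquad(\bar x,\bar y)=(0,0),\qquad u_1=(1,\theta),\qquad v_1=v\omega.$$
Then $S=F$, and we identify their derivatives with those of $\Phi$. For $x=(x_1,x_2)$ we write $\xi=x_2-\theta x_1$.

The assumptions of [9, Lemma 4.3] hold in this setting for every $\widetilde K$. Indeed, $K$ has a compact base, and $F$ is Lipschitz and $\widetilde K$-minicomplete. It remains to check the weak domination property of $H=D^b(F+\widetilde K)(x)$. This set is closed and lies in $\{y_1+y_2\ge0\}$. If $y\in H$ is not weakly minimal, choose $y'\in H\cap(y-\operatorname{int}K)$ and minimize the sum of the coordinates over the compact set $H\cap(y'-K)$. A minimizer is weakly minimal in $H$ and belongs to $y-\operatorname{int}K$, as required.

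**Example 4.3** (the null set is needed). Let $\Theta\subseteq(0,1)$ be any Lebesgue null set. We first construct a Lipschitz function with no right derivative at any point of $\Theta$, by the classical method of nested open sets (cf. [17]).

Put $G_1=(0,1)$. Given an open set $G_k\supseteq\Theta$, use outer regularity to choose an open set $G_{k+1}$ with $\Theta\subseteq G_{k+1}\subseteq G_k$ and
$$\int_{G_{k+1}\cap(\alpha,\beta)}\frac{dr}{\beta-r}\le\frac14$$
for each component $(\alpha,\beta)$ of $G_k$. Then $|G_{k+1}\cap(t,\beta)|\le(\beta-t)/4$ for $\alpha\le t<\beta$. In particular, the components of $G_k$ have length at most $4^{1-k}$. Define
$$g(t)=\Big|(-\infty,t)\cap\bigcup_{k\text{ odd}}(G_k\setminus G_{k+1})\Big|.$$
For $\theta\in\Theta$, let $\beta_k$ be the right endpoint of the component of $G_k$ containing $\theta$. The difference quotient of $g$ over $[\theta,\beta_k]$ is at least $3/4$ for odd $k$ and at most $1/4$ for even $k$. So $g$ has no right derivative at $\theta$.

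Put $f(s,t)=sg(t/s)$ for $s>0$ and $f(s,t)=0$ for $s\le0$. Since $g$ is 1-Lipschitz and constant on each side of $[0,1]$, the function $f$ is Lipschitz. Let
$$\Phi(s,t)=f(s,t)+s^2P,\qquad P=\{0\}\cup[2,4].$$
Take $\theta\in\Theta$ and $v=g(\theta)$. Up to a Hausdorff error $o(1)$,
$$\frac{\Phi(hu_1+h^2x)-hv}{h^2}=vx_1+q_h(\xi)+P,\qquad q_h(\xi)=\frac{g(\theta+h\xi)-g(\theta)}h.$$
As $|q_h(\xi)|\le|\xi|$, the contingent derivative $D\Phi$ is bounded on bounded sets. Hence $D^bF$ is uniformly compact near $0$: the union of its values over a closed ball is compact. Moreover, $D^b\Phi(0)=P$, and $vx_1+3\in D^b\Phi(x)$ when $|\xi|\le1$. Thus $0$ is interior to the domain.

Now let $0<\xi<1/2$. A point $y\in D^b\Phi(x)\cap(-1,1)$ would satisfy $d(y-q_h(\xi),P)\to0$, and so $q_h(\xi)\to y$. This is impossible, since $g$ has no right derivative at $\theta$. As $0\in D^b\Phi(0)$, the map $D^bS$ is not l.s.c. at $0$.

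Thus the set $N$ of Theorem 4.1 must contain $\{1\}\times\Theta$ and, by rescaling $h$, all its positive multiples. Since $\Theta$ may be a dense $G_\delta$ subset of $(0,1)$, "null" cannot be replaced by "meagre". The example also disproves [9, Theorem 4.9].

**Example 4.4** (boundedness of the adjacent derivative is not enough). Let $P_0,P_1\subseteq\mathbb R$ be closed sets containing $0$. For $k\ge1$, let $\sigma_k\in\{0,1\}$ be the parity of $k$, and put
$$h_k=10^{-k^2},\qquad r_k=4kh_k^2,\qquad Q_k=h_k^2\big(P_{\sigma_k}\cap[-k,k]\big)+r_k\mathbb Z.$$
The intervals $I_k=[h_k-r_k,h_k+r_k]$ are disjoint. Define
$$\Phi(s,t)=\begin{cases}\sigma_kt+Q_k+\big[-|s-h_k|,\,|s-h_k|\big],&s\in I_k,\\ \mathbb R,&s\notin\bigcup_kI_k.\end{cases}$$
At the endpoints of $I_k$ the first expression equals $\mathbb R$. Hence $\Phi$ is 1-Lipschitz in each variable.

Fix any $\theta\in[0,1]$. Starting from $v^{(0)}=1/2$, let $v^{(k)}$ be a point of $\sigma_k\theta+4kh_k\mathbb Z$ nearest to $v^{(k-1)}$. Since $|v^{(k)}-v^{(k-1)}|\le2kh_k$, these points converge to some $v\in(0,1)$, and $v-v^{(k)}=o(h_k)$. Therefore
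$$|v-\sigma_k\theta|\le1,\qquad d\big((v-\sigma_k\theta)h_k,\ r_k\mathbb Z\big)=o(h_k^2). \tag{4.1}$$

Given $x$ and $y$, put $\eta=y-vx_1$ and substitute $s=h+h^2x_1$. Since $\Phi$ is Lipschitz, $y\in D^b\Phi(x)$ if and only if
$$\Delta(s):=d\big(vs+s^2\eta,\ \Phi(s,\theta s+s^2\xi)\big)=o(s^2)\quad\text{as }s\downarrow0.$$
Outside the intervals $I_k$, we have $\Delta=0$. For $s\in I_k$, the number $\Delta(s)$ is the positive part of
$$d\big((v-\sigma_k\theta)s+s^2(\eta-\sigma_k\xi),\ Q_k\big)-|s-h_k|.$$
Write $s=h_k+(s-h_k)$ in the linear term, and note that $s^2=h_k^2+o(h_k^2)$ on $I_k$. By (4.1),
$$\max_{I_k}\Delta\le h_k^2\big(d(\eta-\sigma_k\xi,P_{\sigma_k})+o(1)\big),\qquad \Delta(h_k)=h_k^2\big(d(\eta-\sigma_k\xi,P_{\sigma_k})+o(1)\big).$$
Consequently,
$$D^b\Phi(x)=vx_1+\big(P_0\cap(P_1+\xi)\big).$$

(a) Let $P_0=P_1=[-1,1]\cup\{3\}$. Then $D^bF$ has nonempty values and is uniformly compact near $0$. However, $3\in D^b\Phi(0)$, whereas $D^b\Phi(0,\xi)=[\xi-1,1]$ for $0<\xi<1$. So $D^bS$ is not l.s.c. at $0$.

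(b) Let $P_0=[-1,1]\cup\{3,4,\dots\}$ and $P_1=[-1,1]\cup\{j-1/j:j=3,4,\dots\}$. Then $D^b\Phi(0)=[-1,1]$ is compact, but $j\in D^b\Phi(0,1/j)$ for all $j\ge3$. So $D^bS$ is not u.s.c. at $0$, which disproves [9, Theorem 4.7].

Both failures occur, for a suitable $v$, for every $\theta\in[0,1]$. By rescaling, they occur on a cone of directions $u_1$ with nonempty interior.

The two theorems of [9] rely on Proposition 3.10 of that paper. Its proof passes to a subsequence, which yields an element of the contingent derivative only.

We now turn to unbounded derivatives. Put
$$F_h(x)=h^{-m}\Big[F\Big(\bar x+\sum_{i=1}^{m-1}h^iu_i+h^mx\Big)-\bar y-\sum_{i=1}^{m-1}h^iv_i\Big],$$
and define $S_h$ in the same way, so that $S_h=\operatorname{WMin}_KF_h$. Then $y\in D^bF(x)$ means that some points $(x_h,y_h)\in\operatorname{Graph}(F_h)$ converge to $(x,y)$ as $h\downarrow0$. For $y\in DF(x)$, this is required only along a sequence. If $F$ is Lipschitz around $\bar x$, then on each bounded set $F_h$ is Lipschitz with the same constant for small $h$, and one may take $x_h=x$.

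The next lemma uses the argument of the second half of the proof of [9, Lemma 4.3].

**Lemma 4.5.** *Let $F$ be Lipschitz around $\bar x$, and let $y\in DS(x)$ and $y'\in DF(x)$. If $y\in D^bS(x)$ or $y'\in D^bF(x)$, then $y-y'\notin\operatorname{int}K$.*

*Proof.* In either case there is a single sequence $h_n\downarrow0$ with points $(x_n,y_n)\to(x,y)$ in $\operatorname{Graph}(S_{h_n})$ and $(x_n',y_n')\to(x,y')$ in $\operatorname{Graph}(F_{h_n})$. The Lipschitz property gives $y_n''\in F_{h_n}(x_n)$ with $y''_n\to y'$. By weak minimality, $y_n-y_n''\notin\operatorname{int}K$, and this passes to the limit. □

Fix $e\in\operatorname{int}K$, write $Y=W\oplus\mathbb Re$, and let $\pi:Y\to W$ be the associated projection.

**Theorem 4.6.** *Let $F$ be Lipschitz around $\bar x$, and fix $\bar y$ and $(u_i,v_i)$ for $1\le i\le m-2$. There is a null set $N\subseteq U\times W$ with the following property. If $(u_{m-1},\pi v_{m-1})\notin N$ and $\operatorname{Dom}(D^bS)\ne\emptyset$, then there are $\lambda\in Y^*$ with $\lambda(e)=1$, $\ell\in U^*$, and $c\in\mathbb R$ such that, for all $x\in U$,*
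$$D^bS(x)=DS(x)=\operatorname{WMin}_KD^bF(x)=\{y:\lambda(y)=\ell(x)+c\}.$$
*In particular, $D^bS$ is rigid.*

*Proof.* Let $N$ be given by Proposition 3.5 with $X=U\times W$, $V=\mathbb Re$, and the graphs of $S$ and $F$. Choose $\hat x$ and $\hat y\in D^bS(\hat x)$. By Lemma 4.5,
$$\hat y+te\in DF(\hat x)\ \Rightarrow\ t\ge0,\qquad\hat y+te\in DS(\hat x)\ \Rightarrow\ t=0. \tag{4.2}$$
So $J$ is confined for $\operatorname{Graph}(S)$. The graphs of the four derivatives are therefore invariant under a closed hyperplane of $U\times Y$ that does not contain $(0,e)$. Write it as the kernel of $\varphi(x,y)=\lambda(y)-\ell(x)$ with $\lambda(e)=1$, and put $c=\varphi(\hat x,\hat y)$.

A point $(x,y)$ lies in one of the four graphs exactly when $\big(\hat x,\hat y+(\varphi(x,y)-c)e\big)$ does. By (4.2),
$$\operatorname{Graph}(D^bS)=\operatorname{Graph}(DS)=\{\varphi=c\}\subseteq\operatorname{Graph}(D^bF)\subseteq\{\varphi\ge c\}.$$
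Lemma 4.5 gives $D^bS(x)\subseteq\operatorname{WMin}_KD^bF(x)$. Conversely, if $y\in D^bF(x)$ and $t=\varphi(x,y)-c>0$, then $y-te\in D^bF(x)$, so $y$ is not weakly minimal. □

The null set is taken in $U\times W$ because a null subset of $U\times Y$ could contain every direction with a nonempty derivative. Example 4.4 shows that it cannot be replaced by a null set of directions $u_{m-1}$ alone. For tame data, however, only one parameter direction needs to be generic.

**Theorem 4.7.** *Let $U$ be finite dimensional. Suppose that $\operatorname{Graph}(F)$ and $K$ are semialgebraic or, more generally, definable in an o-minimal expansion of the real field. For every $(\bar x,\bar y)$ there is a definable set $N\subseteq U$ with $\dim N<\dim U$ such that, for all $u_1\notin N$ and all $v_1,u_2,v_2,\dots,u_{m-1},v_{m-1}$, the maps $D^bS$, $DS$, $D^bF$, and $DF$ are rigid with a common slope. Their values may be empty or unbounded.*

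*Proof.* Call a jet based at $(\bar x,\bar y)$ *bad* if the conclusion fails for it. The map $S$, the four derivatives, and the existence of a common slope are all expressed by first-order formulas. Hence the bad jets form a definable set, and so does the set $N$ of their components $u_1$.

Suppose that $\dim N=\dim U$. Every definable family of nonempty sets has a definable selection, and every definable map on a set with nonempty interior is $C^1$ on some open ball (see [18, Chapters 6 and 7]). We thus obtain an open ball $E\subseteq N$ and a $C^1$ family of bad jets
$$J(a)=\big((\bar x,\bar y),w_1(a),\dots,w_{m-1}(a)\big),\qquad w_1(a)=(a,v_1(a)),\quad a\in E.$$
If $a_h=a+h^{m-1}\xi+o(h^{m-1})$, then
$$h\big(w_1(a_h)-w_1(a)\big)=h^m(\xi,v_1'(a)\xi)+o(h^m),$$
while $h^i(w_i(a_h)-w_i(a))=O(h^{m+1})$ for $i\ge2$. So $\xi\mapsto(\xi,v_1'(a)\xi)$ is an $(m-1)$-velocity at every $a\in E$. By Proposition 3.2, applied to the graphs of $S$ and $F$, the jet $J(a)$ is not bad for almost every $a\in E$. This is a contradiction. □

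Our last result has no exceptional set. It requires the two derivatives of $F$ to agree, but needs neither the weak domination nor the compactness assumptions of [9]. The arguments are of a familiar kind; in particular, the first step is a strong domination estimate of the type studied by Bednarczuk [19]. By compactness, there is $\delta>0$ such that
$$d(\kappa,Y\setminus\operatorname{int}K)\ge\delta\|\kappa\|\qquad(\kappa\in\widetilde K). \tag{4.3}$$

**Theorem 4.8.** *Let $F$ be Lipschitz with constant $M$ and $\widetilde K$-minicomplete near $\bar x$. Let $J$ be any jet (3.2) for which $DF=D^bF$ and $\operatorname{Dom}(D^bS)\neq\emptyset$. Then*
$$D^bS(x)=DS(x)=\operatorname{WMin}_KD^bF(x)\ne\emptyset\qquad(x\in U),$$
*and $D^bS$ is Lipschitz on $U$ with constant $L=M(1+2/\delta)$. In particular, it is l.s.c. on $U$, and it is u.s.c. wherever its value is bounded.*

*Proof.* Let $x,x'$ be near $\bar x$, put $r=M\|x-x'\|$, and take $y\in S(x)$. Choose $y'\in F(x')$ with $\|y'-y\|\le r$, and write $y'=s+\kappa$ with $s\in S(x')$ and $\kappa\in\widetilde K$. Choose $y''\in F(x)$ with $\|y''-s\|\le r$. The vector $y-y''$ lies outside $\operatorname{int}K$ and within $2r$ of $\kappa$. By (4.3), $\delta\|\kappa\|\le2r$, so $\|y-s\|\le L\|x-x'\|$.

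Thus $S$ is Lipschitz around $\bar x$ with constant $L$. Applying this to $S_h$ and extracting convergent subsequences in $Y$, we see that the contingent derivative $DS$ is Lipschitz on $U$ with constant $L$. Since one of its values is nonempty, all are. By Lemma 4.5 and the equality $DF=D^bF$,
$$D^bS(x)\subseteq DS(x)\subseteq\operatorname{WMin}_KD^bF(x).$$

Conversely, let $y\in\operatorname{WMin}_KD^bF(x)$. Choose $y_h\in F_h(x)$ with $y_h\to y$, and write $y_h=s_h+\kappa_h$ with $s_h\in S_h(x)$ and $\kappa_h\in\widetilde K$. Since $\operatorname{Dom}(D^bS)\ne\emptyset$ and $S$ is Lipschitz, there is a bounded family $s_h'\in S_h(x)$ for small $h$. As $s_h'-s_h\notin\operatorname{int}K$, (4.3) gives $\delta\|\kappa_h\|\le\|s_h'-y_h\|$. So $\kappa_h$ is bounded.

A nonzero cluster point $\kappa$ of $\kappa_h$ would belong to $\operatorname{int}K$ and satisfy $y-\kappa\in DF(x)=D^bF(x)$, contrary to the choice of $y$. Hence $\kappa_h\to0$ and $s_h\to y$, which shows that $y\in D^bS(x)$. □
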